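# How Small Can a Push-Sum Weight Get? The Exact Straggler Exponent of Asynchronous Online Gradient-Push

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Asynchronous Decentralized Online Gradient-Push (AD-OGP) algorithm of Jiang, Zhang, Gu and Zhu, each learner divides its model by a push-sum weight. We ask how small an adversarial schedule can make this weight on a given undirected network. Suppose that the slowest step of the system takes at most $\kappa$ times as long as the fastest. We show that the smallest weight is $\exp(-\kappa\Lambda+o(\kappa))$, where $\Lambda$ is an explicit sum over the Dirichlet spectral radii of the balls around a learner. On bounded-degree networks with $m$ learners, the error in the exponent is $O(\sqrt\kappa\log m)$, and this is best possible. With an error of the same order, the optimally tuned regret of AD-OGP is $\min\{T,e^{\kappa\Lambda/2}\sqrt T\}$. The exponent $\Lambda$ is below $3$ on rings and of order $\log m$ on expanders. Under strong asynchrony, the better connected networks therefore have the larger worst-case regret.

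## 1 Introduction

Push-sum [2] lets a learner send part of its state to its neighbors without waiting for a reply. Jiang et al. [1] combined it with a weighted projection to obtain AD-OGP. A learner with weight $y$ effectively uses the learning rate $\eta/y$, so the analysis depends on a lower bound for the weights.

The existing bounds follow one path through the network and charge for every step along it. For a network with $m$ learners and diameter $\mathcal D$, [1] proves $y\ge m^{1-B}$, where $B=(\mathcal D+1)(D^{msg}+\Gamma_d)$. Here $D^{msg}$ bounds the message delays and $\Gamma_d$ bounds the gaps between a learner's updates. The resulting regret bound contains the factor $m^{5B/2}$. The bounds in [3, 4, 5] have $m$ itself in the exponent. On directed networks, exponentially small weights do occur, even without asynchrony [6]. AD-OGP, however, runs on a fixed undirected network, where synchronous weights never fall below $1/m$. Any further loss is caused by the schedule.

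In this paper, we determine how far a schedule can starve a learner, and which property of the network decides this. The worst schedule drains a sequence of shrinking balls around the learner. It yields an exponent $\Lambda$ computed from at most $\mathcal D$ eigenvalues per learner. Our main theorem shows that no schedule has a larger exponent, on any network. In particular, for fixed $\kappa$ the weights are only polynomially small in $m$, whatever the diameter.

We then prove upper and lower regret bounds with the same exponent $\Lambda/2$. To our knowledge, the exact exponent of neither the weights nor the regret was previously known.

## 2 Asynchronous Gradient-Push with a Bounded Straggler Ratio

Let $\mathcal G=(V,E)$ be a connected undirected graph with $m\ge2$ vertices, degrees $d_i$ and maximum degree $\Delta$. The decision set $\mathcal K$ is convex and compact, with diameter at most $F$. The losses are convex, with gradients of norm at most $G$ on $\mathcal K$. Logarithms are natural, and all unspecified constants are absolute.

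**Individual View** We recall AD-OGP from [1]. Learner $i$ holds a state $(x_i,y_i)$, initially $(w_0,1)$ with $w_0\in\mathcal K$. It alternates between predictions and local updates. It predicts $w_i=x_i/y_i$ and is then *occupied* computing the gradient $\mathbf g$ of the revealed loss at $w_i$. At the update it sets
$$x_i\leftarrow y_i\,\Pi_{\mathcal K}\big((x_i-\eta \mathbf g)/y_i\big).$$
It then splits $(x_i,y_i)$ into $d_i+1$ equal *shares*, keeps one, and sends one to each neighbor. A received share is added to the state as soon as the receiver is unoccupied. All ratios $x/y$ stay in $\mathcal K$.

**System View** The $T$ predictions and $T$ updates form the events $1,\dots,2T$. We write $x_i(t),y_i(t),w_i(t)$ for the values just before event $t$. The initial states count as shares created at event $0$. A share is *consumed* at the first update of its addressee after it has entered that learner's state.

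**Assumption 1.** *For an integer $\kappa\ge2$, there is a clock $0=\tau(0)\le\tau(1)\le\dots\le\tau(2T)$ such that every share created at an event $s$ satisfies:*

*(a) if it is consumed at event $t$, then $\tau(t)\ge\tau(s)+1$;*

*(b) it is consumed before every event $t$ with $\tau(t)>\tau(s)+\kappa$.*

We call $\kappa$ the **straggler ratio**. The assumptions of [1] imply Assumption 1 with $\tau(t)=t$ and $\kappa=D^{msg}+\Gamma_d$, which is at least $m$. Physical time can give a much smaller value. Occupied learners do not average, so the life of each consumed share contains a whole gradient computation. We may therefore use the shortest computation as the time unit, and let $\kappa$ bound a message delay plus a gap between updates. This $\kappa$ need not grow with $m$.

**Regret Definition** As in [1], $\mathbf{Regret}_j=\sum_t f_t(w_j(t))-\min_{w\in\mathcal K}\sum_tf_t(w)$, with sums over prediction events. We study
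$$\mathcal R_T=\inf_{\eta>0}\ \sup\ \max_{j\in V}\mathbf{Regret}_j .$$
The supremum is over $\mathcal K$, $w_0$, the losses, and the schedules satisfying Assumption 1.

## 3 The Straggler Exponent

We first define the exponent and the schedule that attains it, then state the results.

### 3.1 The Starving Schedule

Let $P(i,j)=1/(d_i+1)$ if $j=i$ or $j$ is a neighbor of $i$, and $P(i,j)=0$ otherwise. Fix a learner $o$, and let $B_r$ be the ball of radius $r$ around it. Let $P_r$ be $P$ with all rows and columns outside $B_r$ set to zero, and write its spectral radius as $e^{-\lambda_r}$. Thus $\lambda_0=\log(d_o+1)$, and $\lambda_r=0$ once $B_r=V$. Define
$$\boxed{\ \Lambda(o)=2\lambda_0+\sum_{r\ge1}\lambda_r,\qquad \Lambda=\max_{o\in V}\Lambda(o).\ }$$

Our schedules consist of *slots* with clock values $1,2,\dots$. In a slot, the active learners all predict and then all update. Unless stated otherwise, their messages arrive just after the slot. A *round* has $\kappa$ slots, and everybody is active in its last slot.

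Let $r_o$ be the largest distance from $o$. The **starving schedule** repeats the following period.

1. For $r=r_o-1,\dots,1,0$, run a round in whose first $\kappa-1$ slots exactly $B_r$ is active.
2. Run a closing round in whose first $\kappa-1$ slots only $o$ is active. The messages sent to $o$ at the end of round $0$ are delayed until just after these $\kappa-1$ slots.

This schedule satisfies Assumption 1. Weight that leaves the active ball can move inward by only one edge per round. The ball shrinks at the same speed, so that weight never catches up with it.

### 3.2 Theoretical Analysis

Let $y^*(o)$ be the infimum of $y_o(t)$ over all horizons, events and schedules satisfying Assumption 1. Put
$$\sigma=\min\big\{\kappa,\sqrt{\kappa\log(\Delta+1)}\big\}.$$

**Theorem 1.** *There is a constant $C$ such that, for every network, learner $o$ and straggler ratio $\kappa$,*
$$m^{-C\sigma}e^{-\kappa\Lambda(o)}\ \le\ y^*(o)\ \le\ m^5e^{-\kappa\Lambda(o)} .$$

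***Proof sketch*** The starving schedule gives the upper bound. The lower bound has three steps. *First*, a particle of weight follows the walk $P$, and the schedule only decides how many steps, between $1$ and $\kappa$, it takes per round. *Second*, when few rounds remain, we bound the value of this control problem using principal eigenfunctions of balls. Switching eigenfunctions is costly, so we do it only at selected radii. *Third*, on longer time scales we construct comparison functions from the heat flow. An $L^p$ quantity with small $p$ pays for all these scales together. Appendix C gives the proof.

**Theorem 2.** *There is a constant $C$ such that, for every network, every $\kappa$ and every $T\ge m^2\kappa$,*
$$\frac{1}{6\kappa m^4}\ \le\ \frac{\mathcal R_T}{GF\min\{T,\ e^{\kappa\Lambda/2}\sqrt T\}}\ \le\ m^{C\sigma}.$$

We always have $\sigma\le\kappa$, and Lemma 1 below gives $\Lambda\le\frac52\log m$. This yields the following.

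**Corollary 1.** *On every fixed network, $\kappa^{-1}\log(1/y^*(o))\to\Lambda(o)$ as $\kappa\to\infty$. Uniformly over networks, $y^*(o)\ge m^{-O(\kappa)}$ and $\mathcal R_T\le m^{O(\kappa)}GF\sqrt T$.*

***Remark*** (a) With $\kappa=D^{msg}+\Gamma_d$, the corollary removes the diameter from the exponent in [1].

(b) The usual analysis multiplies an inverse weight by a mixing time. Applied to our estimates, it would double the exponent in Theorem 2. Appendix D pays for the small weight only once.

## 4 The Effect of Network Topology

We evaluate $\Lambda$ at three levels of connectivity.

**Complete graphs.** Here $B_1=V$, so $\Lambda=2\log m$.

**Expanders.** Suppose that $P$ has spectral gap $\gamma$. A ball of stationary mass at most $1/2$ has spectral radius at most $1-\gamma/2$, by the Poincaré inequality. The mass of $B_r$ is at most $(\Delta+1)^{r+1}/(2m)$. Hence $\Lambda\ge\frac\gamma2\lfloor\log m/\log(\Delta+1)\rfloor$, and bounded-degree expanders have $\Lambda=\Theta(\log m)$.

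**Rings.** A proper ball is a path, so
$$e^{-\lambda_r}=\tfrac13\Big(1+2\cos\frac{\pi}{2r+2}\Big)\ge1-\frac{\pi^2}{12(r+1)^2}.$$
Summing gives $\Lambda\le2\log3+0.7<3$.

Fix a sufficiently large $\kappa$. For large $m$ and $T$, the coefficient of $\sqrt T$ in the regret is $m^{\Theta(\kappa)}$ on complete graphs and expanders, and at most $m^{O(\sqrt\kappa)}$ on rings. This reverses the ordering suggested by bounds in terms of the diameter.

Rings also show that the factor $m^{-C\sigma}$ in Theorem 1 cannot be improved for bounded degrees, apart from the value of $C$.

**Proposition 1.** *There is $c>0$ such that $y^*(o)\le m^{-c\sqrt\kappa}$ on the ring whenever $\kappa\ge4$ and $m\ge3600\kappa$.*

## 5 Conclusions

The worst-case response of AD-OGP to stragglers is governed by how quickly the balls around a learner leak weight. Their leakage rates sum to the exact exponent of the smallest weight, and half of that sum is the exponent of the regret.

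## Limitations

The lower bounds concern AD-OGP with a constant learning rate and adversarial schedules. They do not apply to all algorithms or to typical random schedules. They are sharp in the straggler ratio, and we do not claim sharpness in the event counts $D^{msg}$ and $\Gamma_d$. For unbounded degrees, we do not know the optimal error term.

## References

[1] J. Jiang, W. Zhang, J. Gu, W. Zhu. Asynchronous decentralized online learning. NeurIPS, 2021.

[2] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. FOCS, 2003.

[3] A. Nedić, A. Olshevsky. Distributed optimization over time-varying directed graphs. IEEE Trans. Automat. Control, 2015.

[4] M. Assran, M. Rabbat. Asynchronous gradient-push. arXiv:1803.08950.

[5] A. Spiridonoff, A. Olshevsky, I. Paschalidis. Robust asynchronous stochastic gradient-push. JMLR, 2020.

[6] L. Liang, X. Huang, R. Xin, K. Yuan. Understanding the influence of digraphs on decentralized optimization. arXiv:2312.04928.

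[7] B. Gerencsér, M. Kornyik. On convergence rate bounds for Markovian push-sum algorithms. arXiv:2611.30824.

[8] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Multi-agent online optimization with delays. JMLR, 2022.

[9] H. Qiu, M. Zhang, J. Achddou. Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901.

[10] O. Gurel-Gurevich, Y. Peres, O. Zeitouni. Localization for controlled random walks and martingales. arXiv:1309.4512.

[11] S. Armstrong, O. Zeitouni. Local asymptotics for controlled martingales. Ann. Appl. Probab., 2016.

[12] L. Florescu, Y. Peres, M. Rácz. Optimal control for diffusions on graphs. arXiv:1703.09892.

[13] J. Moser. A Harnack inequality for parabolic differential equations. Comm. Pure Appl. Math., 1964.

[14] D. Bakry, T. Coulhon, M. Ledoux, L. Saloff-Coste. Sobolev inequalities in disguise. Indiana Univ. Math. J., 1995.

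[15] R. Brooks. A relation between growth and the spectrum of the Laplacian. Math. Z., 1981.

[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# Supplementary Materials

Appendix A discusses related work, and Appendix B estimates the numbers $\lambda_r$. Appendices C, D and E prove Theorem 1, Theorem 2 and Proposition 1.

## A More Related Work

### A.1 Push-Sum and Decentralized Online Learning

The closest weight bounds are those of [1, 4, 5]. Their arguments do not use the symmetry of the network. Liang et al. [6] quantify the effect of unequal weights on static synchronous digraphs, and [7] studies asymptotic rates under random communication. Other online algorithms, based on forwarding gradients [8] or on synchronous gossip [9], have regret polynomial in the delays. Theorem 2 shows that no constant learning rate gives AD-OGP this property.

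### A.2 Controlled Random Walks

Gurel-Gurevich, Peres and Zeitouni [10] show that controlling the speed of a walk on $\mathbb Z$ changes the polynomial decay of its return probability. They also outline polynomial bounds for the minimization problem. Armstrong and Zeitouni [11] identify the exponents in $\mathbb R^d$ through self-similar solutions of nonlinear parabolic equations. Our operator $\mathcal H$ below is a discrete analogue of one such equation, Barenblatt's. A general graph has no scaling symmetry, so we construct the comparison functions differently. Florescu, Peres and Rácz [12] study a similar splitting move and count the moves needed to spread mass.

We borrow several classical devices: small positive powers as in Moser [13], the Stroock–Varopoulos inequality, dyadic truncation [14], exponential test functions [15], and Doeblin's minorization argument. The forms we need are proved below.

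## B The Spectral Radii of Balls

Put $W=\sum_i(d_i+1)\le m^2$ and $\pi(i)=(d_i+1)/W$. For functions on $V$, inner products and unsubscripted norms are those of $L^2(\pi)$. The operator $P$ is a self-adjoint contraction, with Dirichlet form
$$\mathcal E(v)=\langle v,v-Pv\rangle=\frac1W\sum_{\{i,j\}\in E}(v(i)-v(j))^2 .$$
We have $\|P_r\|=e^{-\lambda_r}$, and $\lambda_r$ is nonincreasing in $r$.

**Lemma 1.** *(a) $\Lambda(o)\le\frac52\log m$.*

*(b) $\lambda_r\le200(\log m)^2/r^2$ for even $r\ge2$, and $\sum_{r=1,2,4,\dots}r\sqrt{\lambda_r}=O(\log m)$.*

*Proof.* For $r\ge1$ we have $\pi(B_{r-1})=\langle P_r1_{B_{r-1}},1_{B_r}\rangle$. Cauchy–Schwarz gives
$$\lambda_r\le\tfrac12\log\big(\pi(B_r)/\pi(B_{r-1})\big).\tag{1}$$
Hence $\Lambda(o)\le\frac32\log(d_o+1)+\frac12\log W$, which proves (a).

For even $r$, put $\nu_r=\log(\pi(B_r)/\pi(B_{r/2}))$ and $a=(\nu_r+2)/r$. We claim that $\lambda_r\le8a^2$. If $a>1/3$, then (1) and monotonicity give $\lambda_r\le\nu_r/r\le3a^2$.

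If $a\le1/3$, let $v(i)=(e^{a(r-|i|)}-1)_+$, where $|i|$ is the distance from $o$. On $B_{r/2}$ we have $v\ge e^{\nu_r/2}$, so $\|v\|^2\ge\pi(B_r)$. Charging each edge to an endpoint nearest to $o$ gives
$$\mathcal E(v)\le a^2\sum_{i\in B_r}\pi(i)(v(i)+1)^2\le4a^2\|v\|^2 .$$
Thus $e^{-\lambda_r}\ge1-4a^2$, and the claim follows.

The first assertion of (b) follows from $\nu_r\le2\log m$. For the second, the numbers $\nu_r$ telescope over powers of two, and $\lambda_r=0$ for $r\ge m$. The term $r=1$ is at most $\sqrt{\log m}$. ∎

## C Omitted Proof of Theorem 1

### C.1 Reduce the Weights to a Controlled Walk

AD-OGP is deterministic, so we may fix the schedule in advance. Place a particle in a share. Whenever its share is consumed, the particle *jumps* to a uniformly chosen share created by that update. The addressees of its successive shares form a Markov chain with matrix $P$. The weight $y_o(t)$ is the sum, over the $m$ initial shares, of the probability that the particle is in the state of $o$ just before event $t$.

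Define
$$Su=\min\{u,Pu\},\qquad \mathcal H=PS^{\kappa-1}.$$
Both operators are monotone and positively homogeneous, and they fix constants. If $(X_n)$ is a $P$-chain and $N$ is a stopping time with $1\le N\le\kappa$, then
$$\mathbb E_i\,u(X_N)\ge(\mathcal Hu)(i).\tag{2}$$
Indeed, the least expected value with between $0$ and $n$ steps satisfies $v_0=u$ and $v_n=\min\{u,Pv_{n-1}\}$. By induction it is at least $S^nu$.

**Lemma 2.** *Suppose that $\mathcal H^R1_o\ge\beta$ everywhere, and put $\delta_o=\beta e^{-(\kappa+1)\lambda_0}$. For every event $t$:*

*(a) a particle in a share created at a clock value below $\tau(t)-(R+1)\kappa$ is in the state of $o$ just before $t$ with probability at least $\delta_o$;*

*(b) $y_o(t)\ge\delta_o$.*

*Proof.* For $r\ge1$, let $I_r=[\tau(t)-(r+1)\kappa,\ \tau(t)-r\kappa)$. By Assumption 1, a particle started before $I_r$ jumps between $1$ and $\kappa$ times in $I_r$. This number is a stopping time, because the path so far determines the time of the next jump.

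After $I_1$ and before event $t$, the particle jumps between $1$ and $\kappa+1$ times. Suppose that its addressee is $o$ at the end of $I_1$. With probability at least $e^{-(\kappa+1)\lambda_0}$, it chooses the kept share at each of these jumps, and it then lies in the state of $o$. Applying (2) to $I_1,\dots,I_R$ proves (a).

For (b), suppose first that $\tau(t)\le\kappa$. Then $y_o(t)\ge e^{-\kappa\lambda_0}\ge\delta_o$. Otherwise $0\in I_n$ for some $n\ge1$. Start the particle with a fictitious jump at time $0$, from a vertex $i$ to an initial share chosen according to $P(i,\cdot)$. It now jumps between $1$ and $\kappa$ times in $I_n$ as well. Since $P(i,j)\le1=y_j(1)$, we obtain
$$y_o(t)\ge e^{-(\kappa+1)\lambda_0}\max_i(\mathcal H^n1_o)(i).$$
The maximum of $\mathcal H^n1_o$ is nonincreasing in $n$, and its minimum is nondecreasing. So the maximum is at least $\beta$ for every $n$. ∎

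### C.2 Introduce Subsolutions

For $\lambda\ge0$, call $h\ge0$ a **$\lambda$-subsolution** if $Ph\ge e^{-\lambda}h$. This property is preserved by positive scaling, by maxima and by $P$. It implies $Sh\ge e^{-\lambda}h$, and hence
$$\mathcal H^nh\ge e^{-\kappa\lambda n}P^nh.\tag{3}$$
We say that $h$ *reaches* $g$ in $n$ rounds at *cost* $a$ if $\mathcal H^nh\ge e^{-a}g$. Rounds and costs add under composition. Our goal is to reach a constant from $1_o$.

**Lemma 3.** *Let $M\in\{P,P^2\}$, $\theta>0$ and $q(u)=\langle u,Mu-\theta u\rangle$. For every $v\ge0$ there is $g$ with $0\le g\le v$, $Mg\ge\theta g$ and $q(g)\ge q(v)$.*

*Proof.* Let $g$ maximize $q$ over the box $0\le g\le v$. If $g(i)>0$, this coordinate may be decreased, so the partial derivative $2\pi(i)(Mg-\theta g)(i)$ is nonnegative. If $g(i)=0$, the inequality at $i$ is immediate. ∎

From now on, put
$$\ell=\log(\Delta+1),\qquad p=\min\{1/2,\sqrt{\ell/\kappa}\},\qquad\Psi(h)=\log\sum_i\pi(i)h(i)^p .$$
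Then $\sigma\ge1$, $\kappa p\le\sigma$ and $1/p\le2\sigma$. Also, $\Psi(h)\le0$ whenever $h\le1$.

### C.3 Treat the Short Time Scales

**Lemma 4.** *The function $1_o$ reaches a $200p^2$-subsolution $h\le1$ with $\Psi(h)\ge-3\log m$. This takes $O(p^{-1}\log m)$ rounds and costs at most $\kappa\sum_{r\ge0}\lambda_r+O(\sigma\log m)$.*

*Proof.* **(i) The case $\kappa\ge4\ell$.** Here $\sigma=\sqrt{\kappa\ell}=\ell/p$. Let $\phi_a$ be the Perron vector of $P_a$, normalized to have maximum $1$. It is a $\lambda_a$-subsolution, and $\phi_0=1_o$.

For neighbors $i,j\in B_a$ we have $\phi_a(i)\ge(P\phi_a)(i)\ge e^{-\ell}\phi_a(j)$. Hence $\phi_a\ge e^{-2a\ell}$ on $B_a$. From any vertex of $B_{a+s}$, the walk is in $B_a$ after $s$ steps with probability at least $e^{-s\ell}$. By (3),
$$\phi_a\text{ reaches }\phi_{a+s}\text{ in }s\text{ rounds at cost }\kappa s\lambda_a+(2a+s)\ell.\tag{4}$$

Let $r_*$ be the least power of two with $r_*\ge p^{-1}\log m$; note that $r_*\ge2$. First go from $\phi_0$ to $\phi_1$ at cost $\kappa\lambda_0+\ell$. Then, for each power of two $r<r_*$, go from $\phi_r$ to $\phi_{2r}$ by $r/s$ applications of (4). Here $s\le r$ is a power of two chosen below.

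Monotonicity gives $s\lambda_a\le\sum_{k=a}^{a+s-1}\lambda_k+(s-1)(\lambda_a-\lambda_{a+s})$. So the cost of this passage exceeds $\kappa\sum_{k=r}^{2r-1}\lambda_k$ by at most
$$\kappa(s-1)\lambda_r+4r^2\ell/s .$$
Let $s_0=r\sqrt{\ell/(\kappa\lambda_r)}$, and take the least $s\in\{1,2,4,\dots\}$ with $s\ge\min\{s_0,r\}$. If $\lambda_r=0$, this means $s=r$. Then $s-1\le2s_0$ and $1/s\le1/s_0+1/r$, so the excess is at most $6\sigma r\sqrt{\lambda_r}+4r\ell$.

By Lemma 1(b), the excesses sum to $O(\sigma\log m+r_*\ell)=O(\sigma\log m)$. The same lemma gives $\lambda_{r_*}\le200p^2$. Since $\Psi(\phi_{r_*})\ge\log\min\pi\ge-2\log m$, we may take $h=\phi_{r_*}$.

**(ii) The case $\kappa<4\ell$.** Here $p=1/2$ and $\kappa\le2\sigma$. We maintain a $\lambda$-subsolution $h\le1$, starting with $h=1_o$ and $\lambda=\lambda_0$. While $\lambda>50$, we make one of two moves, each taking one round.

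If $\Psi(Ph)\ge\Psi(h)+\lambda/16$, replace $h$ by $Ph$ at cost $\kappa\lambda$.

Otherwise, put $v=h^{1/4}$ and $\theta=e^{-\lambda/4}$. Two applications of Hölder's inequality give
$$\|v\|^2=\sum_i\pi(i)\,P(v^2)(i)\le\sum_i\pi(i)\,(Pv)(i)^{2/3}(Ph)(i)^{1/3}\le\|Pv\|^{2/3}e^{2\Psi(Ph)/3}.$$
Since $\|v\|^2=e^{\Psi(h)}$, it follows that $\langle v,P^2v\rangle\ge e^{-\lambda/8}\|v\|^2\ge2\theta\|v\|^2$. Lemma 3 yields $0\le g\le v$ with $P^2g\ge\theta g$ and $\|g\|^2\ge\theta\|v\|^2$. By Jensen's inequality, $P^2(g^4)\ge\theta^4g^4$. Hence
$$h'=\max\{\theta^2g^4,\ P(g^4)\}$$
satisfies $Ph'\ge\theta^2h'$, so it is a $(\lambda/2)$-subsolution. Moreover, $h'\le\min\{1,e^\lambda Ph\}$, and $e^{\Psi(h')}\ge\theta\|g\|^2\ge e^{\Psi(h)-\lambda/2}$. Replace $(h,\lambda)$ by $(h',\lambda/2)$ at cost $(\kappa+1)\lambda$.

Over moves of the second kind, the values of $\lambda$ sum to at most $2\log m$. These moves therefore lower $\Psi$ by at most $\log m$ in total. Initially $\Psi\ge-2\log m$, and $\Psi$ never exceeds $0$. So the values of $\lambda$ over moves of the first kind sum to at most $48\log m$. The process stops after $O(\log m)$ moves, at cost $O(\kappa\log m)$, with $\lambda\le50=200p^2$ and $\Psi\ge-3\log m$. ∎

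### C.4 Treat the Long Time Scales

The next lemma halves $\lambda$. If this takes many rounds, then $\Psi$ increases in proportion.

**Lemma 5.** *Let $0<\lambda\le50$, and let $h\le1$ be a nonzero $\lambda$-subsolution. There are $a\ge0$, an integer $n$ and a $(\lambda/2)$-subsolution $g\le1$ with*
$$\Psi(g)\ge\Psi(h)+a-7,\qquad n=O\Big(\frac{pa}{\lambda}+\frac{1+|\Psi(h)|}{p}\Big),$$
*such that $h$ reaches $g$ in $n$ rounds at cost $(\kappa+1)\lambda n+\log2$.*

*Proof.* **(A) Heat flow.** Let $h_s=e^{s(P-I)}h$. This function is at most $1$, is positive for $s>0$, and tends to a positive constant. Applying Cauchy–Schwarz to $\int_\zeta^\xi z^{p/2-1}dz$ gives, for $\xi,\zeta>0$,
$$(\xi-\zeta)(\zeta^{p-1}-\xi^{p-1})\ge\frac{4(1-p)}{p^2}\big(\xi^{p/2}-\zeta^{p/2}\big)^2 .$$
Summing over edges, we get
$$\frac{d}{ds}\Psi(h_s)=\frac{p\,\langle h_s^{p-1},(P-I)h_s\rangle}{\|h_s^{p/2}\|^2}\ge\frac2p\cdot\frac{\mathcal E(h_s^{p/2})}{\|h_s^{p/2}\|^2}.$$
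Put $\mu=1-e^{-\lambda/2}\ge\lambda/52$. Let $s\ge0$ be the first time at which $v=h_s^{p/2}$ satisfies $\mathcal E(v)\le\mu\|v\|^2/64$. With $a=\Psi(h_s)-\Psi(h)$, we have $s\le32pa/\mu$.

**(B) Slicing.** For $k\ge0$, let $b_k=2^k\|v\|/4$ and $v_k=\min\{(v-b_k)_+,b_k\}$. These are nondecreasing functions of $v$ with sum $(v-b_0)_+$. Hence $\sum_k\mathcal E(v_k)\le\mathcal E(v)$. At a vertex where $v\ge\|v\|/2$, some $v_k$ is at least $v/4$. The other vertices contribute at most a quarter of $\|v\|^2$, so $\sum_k\|v_k\|^2\ge\frac3{64}\|v\|^2$.

Apply Lemma 3 to each $v_k$ with $M=P$ and $\theta=1-\mu$, for which $q(u)=\mu\|u\|^2-\mathcal E(u)$. We obtain $(\lambda/2)$-subsolutions $g_k\le v_k$ with
$$\sum_k\|g_k\|^2\ge\sum_k\big(\|v_k\|^2-\mathcal E(v_k)/\mu\big)\ge\|v\|^2/32 .$$
Let $\bar g=\max_kg_k$. Since $\sum_kg_k^2\le\bar gv$, Cauchy–Schwarz gives $\|\bar g\|\ge\|v\|/32$.

Define the $(\lambda/2)$-subsolution
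$$g=\max_k\,b_k^{2/p}\,(g_k/b_k).$$
Each $g_k$ is at most $b_k$ and vanishes unless $v>b_k$. Hence $g\le h_s1_{\{v>b_0\}}$. Also $g^p\ge b_k^2(g_k/b_k)^p\ge g_k^2$ for every $k$. Thus $\Psi(g)\ge\log\|\bar g\|^2\ge\Psi(h_s)-7$.

**(C) Return to discrete time.** We have $h_s=\mathbb E[P^Nh]$, where $N$ is Poisson with mean $s$. For $k\le n$, the subsolution property gives $P^kh\le e^{\lambda n}P^nh$. Markov's inequality for $e^N$ gives $\Pr(N>n)\le e^{2s-n}$. Therefore
$$h_s\le e^{\lambda n}P^nh+e^{2s-n}.$$
Take $n=\lceil2s+(4+|\Psi(h)|)/p\rceil$. On $\{v>b_0\}$ we have $h_s\ge(e^{\Psi(h)}/16)^{1/p}\ge2e^{2s-n}$. It follows that $g\le2e^{\lambda n}P^nh$, and (3) completes the proof. ∎

### C.5 Derive the Two Bounds

**Lower bound.** Start from the function in Lemma 4, with $\lambda=200p^2$. Apply Lemma 5 until $\lambda\le1/(4m^3)$, which takes $O(\log m)$ applications. Throughout, $-O(\log m)\le\Psi\le0$, and the numbers $a$ sum to $O(\log m)$. The values of $\lambda$ sum to $O(p^2)$. Consequently,
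$$\sum\lambda n=O(p\log m),\qquad\sum n=O(m^3\log m+p^{-1}\log^2m).$$
These applications cost $O(\kappa p\log m+\log m)=O(\sigma\log m)$ in total.

The final function satisfies $\mathcal E(h)\le\lambda(\max h)^2$. Cauchy–Schwarz along a path gives
$$(\max h-\min h)^2\le mW\mathcal E(h)\le(\max h)^2/4 .$$
Hence $\min h\ge\frac12e^{\Psi(h)/p}\ge m^{-O(\sigma)}$. We have shown that, for some $R=O(\kappa m^4)$,
$$\mathcal H^R1_o\ge m^{-O(\sigma)}\exp\Big(-\kappa\sum_{r\ge0}\lambda_r\Big).\tag{5}$$
Lemma 2(b) now gives the lower bound of Theorem 1.

**Upper bound.** Consider one period of the starving schedule. At its start, the learners hold all $m$ units of weight. A particle that is outside $B_r$ at any time before the last slot of round $r$ starts the next round outside $B_{r-1}$. So a particle starting at $i$ is at $o$ just before the last slot of round $0$ with probability
$$\big(P_{r_o-1}^{\kappa-1}P\cdots P_1^{\kappa-1}P\,P_0^{\kappa-1}1_o\big)(i)\le\sqrt{\pi(o)/\pi(i)}\ \exp\Big(-(\kappa-1)\sum_{r\ge0}\lambda_r\Big).$$
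Here $\pi(o)/\pi(i)\le m$. From that moment, $o$ makes $\kappa$ updates with no averaging between them. Call the second to last of these the *critical update*. Just before it, by Lemma 1(a),
$$y_o\le m^{3/2}e^{\lambda_0}e^{-(\kappa-1)\Lambda(o)}\le m^5e^{-\kappa\Lambda(o)}.\tag{6}$$
This proves Theorem 1. ∎

## D Omitted Proof of Theorem 2

In this appendix, norms are Euclidean. A *parcel* is a learner's state or a message that has not yet been averaged. Let $\bar w(t)=\frac1m\sum_ax_a$, where the sum is over the parcels $(x_a,y_a)$ present just before event $t$. Their weights sum to $m$. The gradient step at an update $t$ changes the learner's $x$ by a vector $\epsilon_t$. Since projection is nonexpansive, $\|\epsilon_t\|\le\eta G$.

### D.1 The Upper Bound

By (5) and Lemma 2, there are $L=O(\kappa^2m^4)$ with $L\ge\kappa$, and $\delta=m^{-O(\sigma)}e^{-\kappa\Lambda}\le1$, with two properties. First, $y_i(t)\ge\delta$ for all $i$ and $t$. Second, if $\tau(s-1)<\tau(t)-L$, a particle in any parcel just before event $s$ is in any prescribed learner's state just before event $t$ with probability at least $\delta$.

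**Lemma 6.** *Put $J=3mL\eta G$ and $A=2J/\delta$. Every parcel present just before an event $t'$ has its ratio $x/y$ within distance $A$ of $\bar w(t')$.*

*Proof.* We use induction on $t'$. The ratio has the form $x/y_i(t)$. For a state, $t=t'$ and $x=x_i(t)$. For a message created by learner $i$ at event $t<t'$, we have $x=x_i(t)+\epsilon_t$. In both cases $\tau(t')\le\tau(t)+\kappa$.

Let $s\ge1$ be the first event with $\tau(s)\ge\tau(t)-L$. Each learner updates at most $L+\kappa+1\le3L$ times from $s$ to $t'$. The corresponding vectors $\epsilon$ have total norm at most $J$, so $\|\bar w(t')-\bar w(s)\|\le J/m$. By linearity,
$$x=\sum_aQ_ax_a+\xi,\qquad y_i(t)=\sum_aQ_ay_a,\qquad\|\xi\|\le J .$$
Here $a$ ranges over the parcels just before $s$, and $Q_a$ is the probability that a particle in $a$ is in the state of $i$ just before $t$.

If $\tau(t)\le L$, then $s=1$ and $x_a=y_aw_0$ for all $a$. The distance in question is at most $J/\delta+J/m\le A$.

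Otherwise $\tau(s-1)<\tau(t)-L$, so every $Q_a\ge\delta$. Also $s<t$, because Assumption 1(b) forces $\tau(t)-\tau(t-1)\le\kappa$. Since $\sum_a(x_a-y_a\bar w(s))=0$, the induction hypothesis gives
$$\|x-y_i(t)\bar w(s)\|=\Big\|\sum_a(Q_a-\delta)\big(x_a-y_a\bar w(s)\big)+\xi\Big\|\le A\,(y_i(t)-\delta m)+J .$$
Divide by $y_i(t)\le m$. The ratio is within $A-(2m-1)J/m$ of $\bar w(s)$, and hence within $A$ of $\bar w(t')$. ∎

We now use a weighted form of Zinkevich's potential [16]. Let $w^*$ be the best fixed model, and put $\Phi=\sum_ay_a\|x_a/y_a-w^*\|^2$. Initially $\Phi\le mF^2$. Splitting preserves $\Phi$, and averaging does not increase it, by convexity. A gradient step from ratio $w$ with weight $y$ changes $\Phi$ by at most
$$-2\eta\,\mathbf g^\top(w-w^*)+\eta^2G^2/y .$$
Occupied learners do not average, so $w$ is the prediction at which $\mathbf g$ was computed. The predictions actually made therefore have regret at most $mF^2/(2\eta)+\eta G^2T/(2\delta)$. By Lemma 6, passing to a reference learner adds at most $2AGT$. Thus
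$$\mathbf{Regret}_j\le\frac{mF^2}{2\eta}+\frac{13mL\eta G^2T}{\delta}.$$
Optimizing $\eta$ gives $\mathcal R_T\le6mGF\sqrt{LT/\delta}$. We also have $\mathcal R_T\le GFT$ and $\kappa\le m^{O(\sigma)}$. The upper bound follows.

### D.2 The Lower Bound

Take $\mathcal K=[-F/2,F/2]$ and $w_0=0$, and fix $\eta$. We give two instances. In each, the schedule is cut off after $T$ predictions and their updates.

**(i) Against large learning rates.** Run the starving schedule at a learner $o$ with $\Lambda(o)=\Lambda$, and put $\varepsilon=m^5e^{-\kappa\Lambda}$. At the prediction belonging to the critical update, reveal $f(w)=Gw$ if $w_o\ge0$, and $f(w)=-Gw$ otherwise. At the next prediction of $o$, reveal $-f$. Do this in every complete period, and let all other losses be zero.

By (6), the critical update moves $w_o$ by at least $\min\{F/2,\eta G/\varepsilon\}$ in the direction that decreases $f$. No averaging precedes the next prediction of $o$. Every fixed model has total loss zero. A period has at most $m^2\kappa$ predictions, so
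$$\mathbf{Regret}_o\ge\frac{T}{2m^2\kappa}\min\Big\{\frac{GF}2,\frac{\eta G^2}{\varepsilon}\Big\}.\tag{7}$$

**(ii) Against small learning rates.** Make every learner active in every slot, and let every loss be $Gw$. All terms of every learner's regret are nonnegative. After $k$ updates, $\bar w\ge-k\eta G/m$. No message is pending at a prediction, so some learner has $w_j\ge\bar w$. Hence at least $\min\{T,mF/(4\eta G)\}$ predictions each contribute $GF/4$ or more to $\sum_j\mathbf{Regret}_j$. Therefore
$$\max_j\mathbf{Regret}_j\ge\min\Big\{\frac{GFT}{4m},\frac{F^2}{16\eta}\Big\}.\tag{8}$$

If the first term attains the minimum in (7) or in (8), one instance has regret at least $GFT/(4m^2\kappa)$. Otherwise, the geometric mean of the two bounds is $\frac{GF}{m}\sqrt{T/(32\kappa\varepsilon)}$. Both cases give the lower bound of Theorem 2. ∎

## E Omitted Proof of Proposition 1

We build a slotted schedule backward in time, with immediate delivery. Let $u(i)$ be the probability that a particle starting at $i$ ends at $o$; initially $u=1_o$. Prepending a slot in which everybody is active replaces $u$ by $Pu$. Prepending a slot with active set $\{Pu<u\}$ replaces $u$ by $Su$. So we can prepend a round that replaces $u$ by $S^{\kappa-1}Pu$, and any number of such rounds satisfies Assumption 1. The final weight of $o$ is $Y=\sum_iu(i)$.

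Identify $V$ with $\mathbb Z/m\mathbb Z$, with $o=0$. Put
$$k=\sqrt\kappa\ge2,\qquad\omega(i)=(|i|+k)^k,\qquad Z=\sum_i\omega(i)u(i),\qquad b=(Z/Y)^{1/k}\ge k.$$

**The effect of $P$.** We have $P\omega\le\omega+2\kappa\,\omega^{1-2/k}$. For $i\ne o$, this follows from the second derivative of $z^k$ and the bound $(1+1/k)^k\le e$. At $o$, the increment is at most $\frac23(e-1)k^k$. The matrix $P$ is symmetric on the ring, so applying it preserves $Y$. By Jensen's inequality, it increases $\log Z$ by at most $2\kappa/b^2\le2$.

**The effect of $S$.** Applying $S$ does not increase $Z$, and it lowers $Y$ by $\frac12\sum_i|u(i)-Pu(i)|$. Suppose that $b\le m/12$, and let $\psi(i)=\cos(2\pi ji/m)$ with $j=\lfloor m/(12b)\rfloor$. Then $\psi-P\psi=\gamma\psi$ with $\gamma=\Omega(b^{-2})$, and $\psi(i)\ge1/2$ for $|i|\le2b$. By Markov's inequality, these vertices carry at least $3Y/4$ of the sum of $u$. Hence
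$$\sum_i|u(i)-Pu(i)|\ge\gamma\sum_iu(i)\psi(i)\ge\gamma Y/8 .$$
So $S$ lowers $\log Y$ by $\Omega(b^{-2})$.

Now prepend a round, starting from a value $b\le m/60$. Either $\log Y$ falls by at least $1\ge\kappa/b^2$, or the current value of $(Z/Y)^{1/k}$ stays below $e^{3/k}b\le5b$ throughout the round. In both cases, $\log Y$ falls by at least $c_0\kappa/b^2$ for a constant $c_0>0$. Thus $ZY^{2/c_0}$ does not increase over the round. Its initial value is $k^k$.

If $b\le m/60$ after every round, then $Y\to0$ and the claim holds. Otherwise, after the first round that ends with $b>m/60$,
$$Y^{1+2/c_0}\le(60k/m)^k\le m^{-k/2},$$
where the last step uses $m\ge3600\kappa$. This proves the proposition. ∎
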